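# ORTHOGONAL DEFLATION VERSUS MSTAB: TERMINATION BOUNDS FOR KRYLOV SUBSPACE RECYCLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case termination count of Krylov subspace recycling by orthogonal deflation with an optimally chosen recycle space. The matrix is complex, nonsingular, and of order $N$, and the arithmetic is exact. The recycle space has dimension $s$, is chosen before the right-hand side is known, and is held fixed. The benchmark is $\mathcal M$stab, whose generic termination count is $(1+o(1))N/s$ matrix-vector products for $1\ll s\ll\sqrt N$. We exhibit normal matrices for which every recycle space needs at least $(N-s)/(\lfloor s/2\rfloor+1)$ steps on some right-hand side, which is about $2N/s$ in that range. On sufficiently ill-conditioned members of this family, even a prescribed slight reduction of the residual can take all but one of these steps. Conversely, we prove that every nonsingular matrix has a recycle space with which all systems are solved within $\lceil 27(N-s)/s\rceil$ steps. The constant is 12 if the field of values excludes the origin. The upper bound is an existence result, and it rests on shadow spaces that lie inside their own IDR spaces.

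**Key words.** Krylov subspace recycling, deflation, GCRO, Mstab, Sonneveld spaces, minimal polynomial, higher-rank numerical range

**AMS subject classifications.** 65F10, 15A60, 15A29

## 1. Introduction

We are concerned with the number of matrix-vector products needed for each member of a sequence

$$Ax^{(\iota)}=b^{(\iota)},\qquad \iota=1,2,\dots, \tag{1.1}$$

when $A\in\mathbb C^{N\times N}$ is nonsingular and $s$ vectors, $1\le s<N$, are recycled from one system to the next. We write $\mathcal K_d(A;b)=\operatorname{span}\{b,Ab,\dots,A^{d-1}b\}$ and use the same notation for a block of starting vectors. Exact arithmetic is assumed throughout.

The established way to use recycled vectors is orthogonal deflation [14, 17, 18]. The vectors span a space $\mathcal U$, and a Krylov method is run in the orthogonal complement of $A\mathcal U$. This removes $s$ dimensions from the problem, so the evident termination bound is $N-s$ steps.

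Neuenhofen and Greif [12] proposed a different mechanism, based on induced dimension reduction (IDR) [16]. Their method $\mathcal M$stab keeps $s$ vectors from level $p$ of an IDR run, and these vectors carry $p(s-1)$ dimensions of the Petrov space. For Krylov spaces of grade $N$ and $p=\lfloor N/s\rfloor-1$, the termination count in [12, section 4] is

$$T_{\mathcal M}=\Big\lceil\frac{N-p(s-1)}{s}\Big\rceil(s+1),\qquad\text{so that}\qquad \frac Ns\le T_{\mathcal M}\le\Big(1+\frac1s\Big)\frac Ns+3(s+1). \tag{1.2}$$

This count presumes generic dimensions of the IDR spaces and no breakdown. We use it only as a benchmark. The authors of [12] contrast their approach with deflation, and they remark that they know of no other Krylov-type method that combines $\mathcal O(Ns)$ storage with termination in $\mathcal O(N/s)$ products.

We ask how far this remark can be strengthened into a separation between the two approaches. Let $T(A,s)$ be the least $d$ such that, for some fixed $s$-dimensional recycle space, orthogonally deflated GMRES solves every system with matrix $A$ within $d$ steps. We prove that

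$$\frac{N-s}{\lfloor s/2\rfloor+1}\;\le\;\max_{A\text{ nonsingular}}T(A,s)\;\le\;\Big\lceil\frac{27(N-s)}{s}\Big\rceil . \tag{1.3}$$

If the maximum is restricted to matrices whose field of values excludes the origin, the lower bound remains valid and 27 can be replaced by 12.

Thus there is a separation, and it is a constant factor. For $s\to\infty$ and $s^2/N\to0$, there are matrices on which every fixed orthogonal deflation space takes asymptotically at least twice the count (1.2). The comparison is at equal $s$ and does not charge $\mathcal M$stab for its shadow matrix. On the other hand, the order $N/s$ is available to orthogonal deflation for every nonsingular matrix, with $\mathcal O(Ns)$ storage. We prove that suitable recycle spaces exist, but we do not give an efficient algorithm for finding them.

In section 2 we fix the class of methods and review what is known about it. Section 3 contains the lower bound, together with a version for a fixed residual tolerance. In section 4 we prove the upper bound and show how much can be recycled from a partial first solve. Section 5 lists some open questions.

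## 2. Recycling by orthogonal deflation

For a subspace $\mathcal S$ with orthogonal projector $\Pi$, the operator $A_{\mathcal S}=\Pi A|_{\mathcal S}$ is the *compression* of $A$ to $\mathcal S$. The degree of the minimal polynomial of an operator $B$ is denoted by $\deg B$. Norms are Euclidean for vectors and Frobenius for matrices, unless a subscript indicates otherwise.

Let $\dim\mathcal U=s$ and $\mathcal S=(A\mathcal U)^\perp$. Every subspace of codimension $s$ arises in this way. In the framework [12, equation (2.1)], a Krylov method is applied to $\Pi A\tilde x=\Pi b$, and the result is corrected by an element of $\mathcal U$. With zero initial guess, the iterate after $d$ steps of one product each lies in

$$\mathcal U+\mathcal K_d(\Pi A;\Pi b). \tag{2.1}$$

Deflated GMRES minimizes the residual over (2.1). Its worst-case relative residual,

$$\rho_d(A,\mathcal U)=\max_{\|b\|=1}\ \min_{x\in\,\mathcal U+\mathcal K_d(\Pi A;\Pi b)}\|b-Ax\|,$$

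is therefore a lower bound for every method of this form. Methods that update $\mathcal U$ during a solve, or that use oblique projectors, are not covered. The next two lemmas are elementary; see [6] for the general theory of deflation and its breakdowns.

**LEMMA 1** (reduction to the compression). *We have*

$$\rho_d(A,\mathcal U)=\max_{b\in\mathcal S,\ \|b\|=1}\ \min_{f}\|f(A_{\mathcal S})b\|,$$

*where $f$ ranges over polynomials of degree at most $d$ with $f(0)=1$. In particular, $\rho_d(A,\mathcal U)=0$ if and only if $A_{\mathcal S}$ is nonsingular and $\deg A_{\mathcal S}\le d$.*

*Proof.* Write $x=u+q(A_{\mathcal S})\Pi b$ with $u\in\mathcal U$ and $q$ of degree less than $d$. Minimization over $u$ leaves the residual $f(A_{\mathcal S})\Pi b$, where $f(z)=1-zq(z)$. For the last assertion, take a vector $b\in\mathcal S$ whose minimal polynomial is that of $A_{\mathcal S}$. □

**LEMMA 2** (rank bound). *Let $A$ be nonderogatory, and let $\dim(\mathcal U+A\mathcal U)=s+r$. Then $\deg A_{\mathcal S}\ge (N-s)/(r+1)$.*

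*Proof.* The space $\mathcal S_0=(A\mathcal U+A^2\mathcal U)^\perp$ has codimension $r$ in $\mathcal S$, and $A^H\mathcal S_0\subset\mathcal S$. An eigenvector of $(A_{\mathcal S})^H$ in $\mathcal S_0$ is thus an eigenvector of $A^H$. Hence $A_{\mathcal S}$ has at most $r+1$ Jordan blocks for each eigenvalue. □

Since $r\le s$, the upper bound in (1.3) has the right order for every nonderogatory matrix. Lemma 2 also explains why customary recycle spaces do not attain it. Invariant subspaces have $r=0$. Spans of Ritz or harmonic Ritz vectors from one Arnoldi decomposition have $r\le1$, so for nonderogatory $A$ they need at least $(N-s)/2$ steps.

Let us review what is known about compressions of small degree. Suppose $A$ is Hermitian with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Fan and Pall [5] showed that any $\mu_1\le\dots\le\mu_{N-s}$ with $\lambda_j\le\mu_j\le\lambda_{j+s}$ form the spectrum of a compression. The choice $\mu_j=\lambda_{(s+1)\lceil j/(s+1)\rceil}$ gives degree at most $\lceil(N-s)/(s+1)\rceil$. Hermitian positive definite matrices therefore cannot produce the factor two in (1.3).

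For general matrices the attainable Ritz values are much less well understood [3]. The case of degree one was settled by Li, Poon, and Sze [9]: every matrix of order $N$ has a scalar compression of order $k$ if and only if $N\ge3k-2$. Theorem 1 below extends the necessity of this condition to every degree, and Theorem 2 extends its sufficiency up to a constant. We know of no earlier bound of order $N/s$ for general non-Hermitian matrices.

The short representations of [13] save storage in the Hermitian case by a mechanism other than (2.1). The oracle lower bounds of [4] concern algorithms without recycled data.

## 3. A lower bound for every recycle space

Our example is a diagonal matrix whose eigenvalues decrease rapidly in modulus while their arguments increase:

$$A_\varepsilon=D^{1/2}JD^{1/2},\qquad D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^N),\qquad J=I+\mathrm i\,\Theta,\qquad \Theta=\operatorname{diag}(1,2,\dots,N). \tag{3.1}$$

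It is normal, its eigenvalues are distinct, and its Hermitian part $D$ is positive definite. Throughout this section,

$$n=N-s,\qquad h=\lfloor s/2\rfloor+1,\qquad \mathcal E_t=\operatorname{span}\{e_1,\dots,e_t\}.$$

**THEOREM 1** (lower bound). *Fix $N\ge2$ and $\tau\in(0,1)$. For all sufficiently small $\varepsilon>0$, the following hold for every $1\le s<N$ and every $s$-dimensional $\mathcal U$, with $\mathcal S=(A_\varepsilon\mathcal U)^\perp$:*

*(a) $\deg (A_\varepsilon)_{\mathcal S}\ge n/h$;*

*(b) $\rho_d(A_\varepsilon,\mathcal U)>\tau$ whenever $d<n/h-1$.*

A compression of degree $d$ has a block triangular form with $d$ scalar diagonal blocks. Lemma 2 permits blocks of order $s+1$. We show that in the limit $\varepsilon\to0$ a large block must be preceded by a small one, so that the average order is at most $h$.

### 3.1. Counting scalar blocks

The connection between scalar compressions and isotropic subspaces is familiar from higher-rank numerical ranges [10]. Here it is applied to consecutive blocks.

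**LEMMA 3** (orders of the blocks). *Let $k_1,\dots,k_q\ge1$ have sum at most $n$, and put $t_j=s+1+k_1+\dots+k_{j-1}$. Suppose that $X_j\in\mathbb C^{N\times k_j}$ and $\mu_j\in\mathbb C$ satisfy $\operatorname{Re}\mu_j>0$ and*

$$\operatorname{range}(X_j)\subset\mathcal E_{t_j},\qquad X_j^HJX_j=\mu_jI,\qquad X_j^HJX_l=0\quad(l<j).$$

*Then the columns of $X=[X_1,\dots,X_q]$ are linearly independent, and $k_1+\dots+k_q\le qh$.*

*Proof.* The matrix $X^HJX$ is block triangular and nonsingular, which gives the independence.

Fix $j$, put $t_0=0$, and let $\mathcal L=J\operatorname{range}[X_1,\dots,X_{j-1}]$. Since $J$ is diagonal, $\mathcal L\subset\mathcal E_{t_{j-1}}$. The space $\mathcal R=\mathcal E_{t_j}\cap\mathcal L^\perp$ has dimension $s+1$ and contains $\operatorname{range}(X_j)$. It is the direct sum of

$$\mathcal R'=\mathcal E_{t_{j-1}}\cap\mathcal L^\perp\qquad\text{and}\qquad\mathcal R''=\operatorname{span}\{e_l:\ t_{j-1}<l\le t_j\}.$$

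Let $\varphi=\operatorname{Im}\mu_j/\operatorname{Re}\mu_j$. The Hermitian and skew-Hermitian parts of $X_j^HJX_j=\mu_jI$ show that

$$X_j^H(\Theta-\varphi I)X_j=0.$$

Suppose first that $j\ge2$ and $\varphi\le t_{j-1}$. Then the form $\Theta-\varphi I$ is positive definite on $\mathcal R''$, so $\mathcal R''\cap\operatorname{range}(X_j)=\{0\}$. As $\dim\mathcal R''=k_{j-1}$, we obtain

$$k_{j-1}+k_j\le s+1\le2h. \tag{3.2}$$

In the remaining case, the form is negative definite on $\mathcal R'$, which is the zero space if $j=1$. It has nullity at most one on $\mathcal R''$, and the two spaces are orthogonal with respect to it. Its rank on $\mathcal R$ is therefore at least $s$. A matrix of order $s+1$ with a zero principal block of order $k_j$ has rank at most $2(s+1-k_j)$. Hence $k_j\le h$.

Consequently, every index $j$ with $k_j>h$ satisfies $j\ge2$ and (3.2), and then $k_{j-1}<h$. The pairs $\{j-1,j\}$ obtained in this way are disjoint. Each pair contributes at most $2h$ to the sum, and each remaining index contributes at most $h$. □

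### 3.2. Passage to the limit

*Proof of Theorem 1.* Suppose the theorem fails along a sequence $\varepsilon\to0$. We pass to subsequences without changing notation. We may assume that $s$ and $d$ are fixed and that the same one of the following alternatives holds along the sequence:

- (A) $\deg(A_\varepsilon)_{\mathcal S}=d<n/h$;
- (B) $\rho_d(A_\varepsilon,\mathcal U)\le\tau$ and $d<n/h-1$.

*Step 1: Scales.* Choose an orthonormal basis $Q=[q_1,\dots,q_n]$ of $\mathcal S$ such that $B=Q^HA_\varepsilon Q$ is upper triangular and the numbers $\beta_a=\operatorname{Re}B_{aa}=q_a^HDq_a$ are nonincreasing. Then

$$|B_{aa'}|\le\|J\|_2\sqrt{\beta_a\beta_{a'}},\qquad N\beta_a\ge\beta_a+\dots+\beta_n\ge\varepsilon^{s+a}. \tag{3.3}$$

The first inequality follows from (3.1). For the last, note that $\operatorname{span}\{q_a,\dots,q_n\}$ meets $\mathcal E_{s+a}$ nontrivially. The compression of $D$ to that span therefore has an eigenvalue, and hence a trace, of at least $\varepsilon^{s+a}$.

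We may assume that every ratio $\beta_{a+1}/\beta_a$ converges. Cut $\{1,\dots,n\}$ into consecutive groups $I_1,\dots,I_g$ at the ratios with limit zero. Let $a_c$ be the first index of $I_c$, and put $\sigma_c=\beta_{a_c}$. Then $\sigma_{c+1}/\sigma_c\to0$, while $\beta_a/\sigma_c$ has a positive limit for $a\in I_c$.

Let $Q_c$ consist of the columns of $Q$ indexed by $I_c$. The columns of $\sigma_c^{-1/2}D^{1/2}Q_c$ have norm at most one, so we may assume that this matrix has a limit $Y_c$. By (3.3), the entries in its $l$th row have squared modulus at most $N\varepsilon^{l-s-a_c}$. Together with the triangularity of $B$, this gives

$$\operatorname{range}(Y_c)\subset\mathcal E_{s+a_c},\qquad Y_c^HJY_{c'}=0\quad(c'<c). \tag{3.4}$$

The matrix $B_c=Y_c^HJY_c$ is the limit of the $c$th diagonal block of $B/\sigma_c$. It is triangular, and its eigenvalues have positive real parts. Put $d_c=\deg B_c$.

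*Step 2: Degrees of the limits.* Factor the minimal polynomial of $B_c$ into linear factors. The kernels of the successive partial products, evaluated at $B_c$, form a strictly increasing chain, since otherwise a factor could be omitted. In an orthonormal basis adapted to this chain, $B_c$ is block upper triangular with $d_c$ scalar diagonal blocks. Apply this change of basis to the columns of $Y_c$ and split them accordingly.

List the resulting blocks for $c=1,\dots,g$. A block from group $c$ is preceded by at least $a_c-1$ columns, so (3.4) shows that the list satisfies the hypotheses of Lemma 3. In particular, its $n$ columns are independent. They lie in $\mathcal E_{s+a_g}$, whence $a_g-1\ge n-s-1\ge n-2h$. Applying the lemma to the whole list, and then to its first $g-1$ groups, we find

$$\sum_{c\le g}d_c\ge\frac nh,\qquad\sum_{c<g}d_c\ge\frac{a_g-1}{h}\ge\frac nh-2. \tag{3.5}$$

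*Step 3: Roots of the residual polynomial.* For each $c$, fix a vector $v_c$ whose minimal polynomial with respect to $B_c$ has degree $d_c$. Scale these vectors so that their concatenation $v\in\mathbb C^n$ satisfies $\|v_g\|>\tau\|v\|$.

In case (A), let $f$ be the minimal polynomial of the nonsingular matrix $B$, normalized by $f(0)=1$. In case (B), Lemma 1 with right-hand side $Qv$ gives a polynomial $f$ of degree at most $d$ with $f(0)=1$ and $\|f(B)v\|\le\tau\|v\|$. In both cases $f$ depends on $\varepsilon$.

Let $M_c\ge1$ be the largest modulus of a coefficient of $f(\sigma_cz)$. We may assume that $f(\sigma_cz)/M_c$ converges coefficientwise to a polynomial $f_c\ne0$. By (3.3), the trailing principal submatrix of $B/\sigma_c$ indexed by $I_c\cup\dots\cup I_g$ tends to $B_c\oplus0$. Since $B$ is upper triangular,

$$M_c^{-1}\big(f(B)v\big)_{I_c}\longrightarrow f_c(B_c)v_c. \tag{3.6}$$

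If this limit is zero, the minimal polynomial of $B_c$ divides $f_c$. By Hurwitz's theorem, $f$ then has at least $d_c$ roots $\zeta$, counted with multiplicity, for which $\zeta/\sigma_c$ has a finite nonzero limit. Roots belonging to different groups are distinct for small $\varepsilon$.

In case (A), all the limits (3.6) vanish. Thus $d\ge n/h$ by (3.5), a contradiction.

In case (B), $f$ has a root $\zeta_0=\mathcal O(\sigma_g)$. Otherwise $f(\sigma_gz)\to1$ along a subsequence, so that $(f(B)v)_{I_g}\to v_g$, contrary to $\|v_g\|>\tau\|v\|$. For $c<g$ we have $\zeta_0/\sigma_c\to0$, and therefore $0=f_c(0)=\lim 1/M_c$. As $f(B)v$ is bounded, the limit (3.6) vanishes for every $c<g$. Counting $\zeta_0$ as well gives

$$d\ge1+\sum_{c<g}d_c\ge n/h-1,$$

again a contradiction. □

Part (b) uses very ill-conditioned matrices, but part (a) does not need them. The degree of a compression is invariant under shifts, so (a) also holds for $I+A_\varepsilon$. Moreover, the matrices that have a compression of codimension $s$ and degree at most $d$ form a closed set. Indeed, the set of subspaces is compact, and $\deg B\le d$ means that $I,B,\dots,B^d$ are linearly dependent. The bound in (a) therefore holds on an open set that contains matrices arbitrarily close to the identity.

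## 4. Recycle spaces that terminate in $\mathcal O(N/s)$ steps

We now show that no example can force more than a constant multiple of the bound in Theorem 1.

**THEOREM 2** (upper bound). *Let $A\in\mathbb C^{N\times N}$, possibly singular, and let $1\le s<N$.*

*(a) There is a subspace $\mathcal S$ of codimension $s$ with $\deg A_{\mathcal S}\le\lceil12(N-s)/s\rceil$.*

*(b) If $A$ is nonsingular, there is a subspace $\mathcal S$ of codimension $s$ such that $A_{\mathcal S}$ is nonsingular and $\deg A_{\mathcal S}\le\lceil27(N-s)/s\rceil$.*

If the field of values of $A$ excludes the origin, then all compressions are nonsingular. Both versions of (1.3) thus follow from Lemma 1 and Theorems 1 and 2.

The construction is suggested by IDR. Take a shadow matrix $P$, a stabilization polynomial $\psi$ of degree $m$, and the initial space $\mathbb C^N$. The IDR space of level $m$ is then $\mathcal G_m=\psi(A)\,\mathcal K_m(A^H;P)^\perp$; see [7]. IDR methods project onto $\operatorname{range}(P)^\perp$ along auxiliary vectors from such a space. This projection is orthogonal if the auxiliary vectors span $\operatorname{range}(P)$. We therefore look for a shadow space inside its own IDR space:

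$$P=\psi(A)X,\qquad P^HA^jX=0\quad(0\le j<m). \tag{4.1}$$

These are quadratic equations in $X$ whose coefficients depend on the unknown polynomial $\psi$.

### 4.1. Quadratic equations with a parameter

For $m$ fixed matrices, Knill, Laflamme, and Viola [8] used Tverberg's theorem to obtain simultaneous scalar compressions of order $k$ once $N$ is of order $km^2$; see also [19]. We need $N$ of order $km$, scalars that vanish, and matrices that vary with $\psi$.

Our argument borrows three ideas. The first is Sarkaria's averaging proof of Tverberg's theorem [15], in the descent form of Bárány and Onn [2]. The second is the use of the index of a quadratic form to control topology, as in Agrachev [1]. The third is the Borsuk–Ulam theorem [11]: if $\Sigma$ is the unit sphere of $\mathbb R^{2m+1}$, then every continuous odd map $\Sigma\to\mathbb R^{2m}$ has a zero.

**LEMMA 4** (continuous choice of a negative direction). *Let $F(w)$, $w\in\Sigma$, be a continuous even family of Hermitian matrices, each with at least $m+1$ negative eigenvalues. Then there is a continuous even family of unit vectors $y(w)$ with $y(w)^HF(w)y(w)<0$.*

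*Proof.* By compactness, there is $\eta>0$ such that every $F(w)$ has $m+1$ eigenvalues not exceeding $-3\eta$. Approximate $F+\eta I$ by a polynomial family and symmetrize it. This gives an even Hermitian polynomial family $F'$ with $F\preceq F'\preceq F+2\eta I$.

Let $G(w)$ be the positive part of $-F'(w)$. The family $G$ is even. It is Lipschitz, because $G(w)$ is the Frobenius projection of $-F'(w)$ onto the positive semidefinite cone. Each $G(w)$ has $m+1$ eigenvalues of at least $\eta$, and $F(w)$ is negative definite on $\operatorname{range}(G(w))$. It suffices to find $z$ with $G(w)z\ne0$ for all $w$, for then we may take $y=Gz/\|Gz\|$.

Cover $\Sigma$ by $\mathcal O(\delta^{-2m})$ balls of radius $\delta$ with centers in $\Sigma$. If $\|z\|\le1$ and $G(w)z=0$ for some $w$, then $\|G(w')z\|=\mathcal O(\delta)$ at one of the centers $w'$. In an eigenbasis of $G(w')$, this confines $m+1$ complex coordinates of $z$ to discs of radius $\mathcal O(\delta)$. All such $z$ together occupy volume $\mathcal O(\delta^{-2m}\delta^{2m+2})$. Letting $\delta\to0$ shows that they form a null set. □

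**LEMMA 5** (a common isotropic subspace). *Let $k,m\ge1$, and let $H_1,\dots,H_m:\Sigma\to\mathbb C^{N\times N}$ be continuous and odd. Let $E(w)$ be a continuous even family of positive semidefinite matrices of order $N$ with*

$$\dim\ker E(w)\ge(3m+1)k+1\qquad(w\in\Sigma).$$

*Then there are $w\in\Sigma$ and $P\in\mathbb C^{N\times k}$ such that $P^HP=I$, $E(w)P=0$, and $P^HH_j(w)P=0$ for $j=1,\dots,m$.*

*Proof.* Put $H_0=I$. For $M\in\mathbb C^{k\times k}$, write $M^\circ=M-(\operatorname{tr}M/k)I$. For $Z\in\mathbb C^{N\times k}$, define

$$\Phi_w(Z)=\big((Z^HH_0Z)^\circ,\ \dots,\ (Z^HH_m(w)Z)^\circ,\ Z^HE(w)Z\big).$$

We use the real Frobenius inner product on such tuples. Let $\beta$ bound $\|\Phi_w(Z)\|$ for $w\in\Sigma$ and $\|Z\|=1$. Call a map $Z:\Sigma\to\mathbb C^{N\times k}$ *admissible* if it is continuous, even, and of norm one everywhere. We first prove that

$$\gamma:=\inf_{Z\text{ admissible}}\ \max_{w\in\Sigma}\|\Phi_w(Z(w))\|^2=0. \tag{4.2}$$

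Fix an admissible $Z$. Suppressing the argument $w$ of $Z$, $E$, and $H_j$, define two Hermitian forms in $Y\in\mathbb C^{N\times k}$:

$$Q_w(Y)=\langle\Phi_w(Z),\Phi_w(Y)\rangle,\qquad L_w(Y)=\|EY\|^2+\sum_{j=0}^m\big(\|Z^HH_jY\|^2+\|Y^HH_jZ\|^2\big).$$

Both are continuous and even in $w$.

Let $\mathcal W$ consist of the vectors in $\ker E$ that are orthogonal to the columns of $Z$, $H_jZ$, and $H_j^HZ$ for $1\le j\le m$. These are at most $(2m+1)k$ conditions, so $\dim\mathcal W\ge mk+1$. The form $L_w$ vanishes on the space $\mathcal W^k$ of matrices with columns in $\mathcal W$. For any $H$ and $y$, the sum of $(ye_a^T)^HH(ye_a^T)$ over $a=1,\dots,k$ is the scalar matrix $(y^HHy)I$. Hence

$$\sum_{a=1}^kQ_w(ye_a^T)=0\qquad(y\in\mathcal W). \tag{4.3}$$

Let $r$ be the number of nonpositive eigenvalues of $Q_w$ restricted to $\mathcal W^k$. Its positive spectral subspace has codimension $r$ in $\mathcal W^k$. Requiring $ye_1^T,\dots,ye_k^T$ to lie in that subspace imposes at most $kr$ linear conditions on $y\in\mathcal W$. If $r\le m$, there is a nonzero solution, which contradicts (4.3). Thus $r\ge m+1$.

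For every $\eta\in(0,1)$, the form $Q_w(Y)+\eta^{-1}L_w(Y)-\eta\|Y\|^2$ consequently has at least $m+1$ negative eigenvalues on $\mathbb C^{N\times k}$. Lemma 4 yields an admissible map $Y$ on which this form is negative. Since $L_w\ge0$ and $Q_w(Y)\ge-\beta^2$, we have

$$Q_w(Y)<\eta,\qquad L_w(Y)<\eta(\eta+\beta^2).$$

Fix $t\in(0,1)$ and put $Z'=\sqrt{1-t}\,Z+\sqrt t\,Y$. The bound on $L_w$ controls all cross terms, so uniformly in $w$,

$$\|Z'\|^2=1+\mathcal O(\sqrt\eta),\qquad\Phi_w(Z')=(1-t)\Phi_w(Z)+t\,\Phi_w(Y)+\mathcal O(\sqrt\eta).$$

For small $\eta$, the map $Z'/\|Z'\|$ is admissible. Using the bound on $Q_w$, we obtain

$$\gamma\le(1-t)^2\max_w\|\Phi_w(Z)\|^2+t^2\beta^2+\mathcal O(\sqrt\eta).$$

Let $\eta\to0$, and then take the infimum over $Z$. This gives $\gamma\le(1-t)^2\gamma+t^2\beta^2$, or $(2-t)\gamma\le t\beta^2$. Letting $t\to0$ proves (4.2).

Now take a minimizing sequence $Z_\nu$ for (4.2). The map

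$$w\longmapsto\big(\operatorname{tr}\,Z_\nu(w)^HH_j(w)Z_\nu(w)\big)_{j=1}^m\in\mathbb C^m$$

is continuous and odd, so it has a zero $w_\nu$. Let $(w,Z)$ be a limit point of $(w_\nu,Z_\nu(w_\nu))$. Then $\|Z\|=1$ and $\Phi_w(Z)=0$, whence $Z^HZ=I/k$ and $E(w)Z=0$. For $j\ge1$, the matrix $Z^HH_j(w)Z$ is scalar and has trace zero. We may therefore take $P=\sqrt k\,Z$. □

### 4.2. A shadow space inside its own IDR space

Equations (4.1) have useless solutions with $\psi(A)X=0$. To exclude them, we treat $P$ as the unknown and recover $X$ through a regularized inverse of $\psi(A)$.

**PROPOSITION 1** (one round of deflation). *Let $A\in\mathbb C^{N\times N}$ and $k,m\ge1$. Let $\mathcal V\subset\mathbb C^N$ be a subspace with*

$$\dim\mathcal V\ge(3k+1)m+k+1.$$

*Then there are mutually orthogonal subspaces $\mathcal P\subset\mathcal V$ and $\mathcal K\subset\mathbb C^N$ such that*

$$\dim\mathcal P=k,\qquad\dim\mathcal K=km,\qquad A\mathcal K\subset\mathcal K\oplus\mathcal P,\qquad\deg A_{\mathcal K}\le m. \tag{4.4}$$

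*Proof.* Suppose first that $A$ is nonderogatory. Identify $\Sigma$ with the polynomials $\psi(z)=\psi_0+\dots+\psi_mz^m$ whose coefficient vector has norm one and whose coefficient $\psi_m$ is real. Put $G(\psi)=\psi(A)\psi(A)^H$. Since $\dim\ker\psi(A)\le m$, the $(m+1)$st smallest eigenvalue of $G(\psi)$ is positive. By compactness, it is at least some $\delta>0$ throughout $\Sigma$.

With $\chi(x)=1/\max\{x,\delta\}$, define

$$R(\psi)=\psi(A)^H\chi(G(\psi)),\qquad E_0(\psi)=I-\psi(A)R(\psi)=I-G(\psi)\chi(G(\psi)).$$

The family $R$ is continuous and odd. The family $E_0$ is continuous, even, positive semidefinite, and of rank at most $m$.

Let $E$ be the sum of $E_0$ and the orthogonal projector onto $\mathcal V^\perp$. Its kernel is $\mathcal V\cap\ker E_0$, which has dimension at least $(3m+1)k+1$. Apply Lemma 5 with $H_j=A^{j-1}R$, and put $X=R(\psi)P$ for the resulting $\psi$ and $P$. Then (4.1) holds, $P^HP=I$, and $\mathcal P=\operatorname{range}(P)$ lies in $\mathcal V$.

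By (4.1), the space $\mathcal K=\mathcal K_m(A;X)$ is orthogonal to $\mathcal P$, and

$$I=P^H\psi(A)X=\psi_m\,P^HA^mX.$$

Thus $\psi_m\ne0$ and $P^HA^mX$ is nonsingular. If $\sum_{j=0}^lA^jXc_j=0$ with $l<m$, multiplication by $P^HA^{m-l}$ gives $c_l=0$. Hence the $km$ columns of $[X,AX,\dots,A^{m-1}X]$ are independent. Finally,

$$A^mX=\psi_m^{-1}\Big(P-\sum_{j<m}\psi_jA^jX\Big).$$

This shows that $A\mathcal K\subset\mathcal K\oplus\mathcal P$, and that $A_{\mathcal K}$ is similar to a direct sum of $k$ companion matrices of $\psi/\psi_m$. So (4.4) holds.

A general $A$ is a limit of nonderogatory matrices. Keep $\mathcal V$ fixed and pass to a subsequence along which orthonormal bases of $\mathcal P$ and $\mathcal K$ converge. All the required properties are preserved in the limit. □

### 4.3. Exhausting the space

One round spends $k$ recycled vectors and $m$ steps on $km$ dimensions. It can treat a fixed fraction of the space, and we repeat it on what is left.

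*Proof of Theorem 2.* Put $(C,\kappa)=(12,1)$ in case (a) and $(C,\kappa)=(27,2)$ in case (b). Write $n=N-s$. We use induction on $s$, for all $N$ simultaneously.

If $s\le C$, let $\mathcal S$ be an invariant subspace of dimension $n$. Then $\deg A_{\mathcal S}\le n\le Cn/s$, and $A_{\mathcal S}$ is nonsingular whenever $A$ is.

For $s>C$, put

$$k=\Big\lfloor\frac{s}{5\kappa}\Big\rfloor\ge2,\qquad g=\kappa(3k+1),\qquad m=\Big\lceil\frac ng\Big\rceil .$$

These parameters satisfy

$$\kappa\big((3k+1)m+k+1\big)<n+\kappa(4k+2)\le N \tag{4.5}$$

and

$$s\big((C+1)k-s\big)\ge Ckg. \tag{4.6}$$

Inequality (4.5) follows from $gm<n+g$ and $4k+2\le5k$. For (4.6), note that the left side is concave in $s$, and consider three cases.

- In case (a) with $k\ge3$, we have $5k\le s\le8k$. The left side is at least $40k^2\ge36k^2+12k$.
- In case (b) with $k\ge3$, we have $10k\le s\le18k$. The left side is at least $180k^2\ge162k^2+54k$.
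- If $k=2$, then $s\in\{13,14\}$ in case (a), with left sides $169,168$ and right side $168$. In case (b), $s\in\{28,29\}$, with left sides $784,783$ and right side $756$.

Next we choose $\mathcal V$. In case (a), let $\mathcal V=\mathbb C^N$. In case (b), the polynomial $\det(zA^{-1}+A^{-H})$ is not identically zero, so $\zeta A^{-1}+\bar\zeta A^{-H}$ is nonsingular for some $\zeta$ of modulus one. This Hermitian matrix is definite on a subspace $\mathcal V$ of dimension at least $N/2$. In particular, $v^HA^{-1}v\ne0$ for all nonzero $v\in\mathcal V$.

By (4.5), Proposition 1 applies in both cases. Let $\mathcal N=(\mathcal K\oplus\mathcal P)^\perp$. With respect to $\mathcal P^\perp=\mathcal K\oplus\mathcal N$,

$$A_{\mathcal P^\perp}=\begin{bmatrix}A_{\mathcal K}&*\\0&A_{\mathcal N}\end{bmatrix}. \tag{4.7}$$

In case (b) this matrix is nonsingular. Indeed, if $x\perp\mathcal P$ and $v=Ax\in\mathcal P$, then $v^HA^{-1}v=v^Hx=0$, so $v=0$ and $x=0$. Both diagonal blocks are then nonsingular as well.

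Suppose that $n\le km$. Then $m=1$, because $m\ge2$ would imply $n>g(m-1)\ge km$. So $A_{\mathcal K}$ is scalar, and any $n$-dimensional subspace $\mathcal S\subset\mathcal K$ has the required properties.

Otherwise, $\dim\mathcal N=(n-km)+(s-k)$, and both summands are positive. Apply the induction hypothesis to $A_{\mathcal N}$ with $s-k$ in place of $s$. It yields a subspace $\mathcal S'\subset\mathcal N$ of dimension $n-km$. The space $\mathcal S=\mathcal K\oplus\mathcal S'$ has dimension $n$. By (4.7), $A_{\mathcal S}$ is block triangular with diagonal blocks $A_{\mathcal K}$ and $A_{\mathcal S'}$. It is nonsingular in case (b), and

$$\deg A_{\mathcal S}\le\Big\lceil m+\frac{C(n-km)}{s-k}\Big\rceil .$$

The induction is complete because, by (4.6),

$$\frac{Cn}{s}-m-\frac{C(n-km)}{s-k}=\frac{ms\big((C+1)k-s\big)-Ckn}{s(s-k)}\ge\frac{Ck(mg-n)}{s(s-k)}\ge0.\qquad\square$$

### 4.4. Storage and the first system

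The termination bound does not require the long recurrences of GMRES. Suppose $A_{\mathcal S}$ is nonsingular, and let $\mu_1,\dots,\mu_d$ be the roots of its minimal polynomial, with multiplicity. Starting from $\tilde x_0=0$, iterate

$$\tilde x_j=\tilde x_{j-1}+\mu_j^{-1}\Pi(b-A\tilde x_{j-1}),\qquad j=1,\dots,d.$$

Each step multiplies the projected residual by $I-\mu_j^{-1}A_{\mathcal S}$, so $\Pi(b-A\tilde x_d)=0$. If $U$ is a basis of $\mathcal U$, the solution is $\tilde x_d+U(AU)^\dagger(b-A\tilde x_d)$. The procedure uses $d$ products with $A$. It stores $U$, $AU$, fewer than $N$ roots, and a few work vectors. With the spaces of Theorem 2, it therefore combines $\mathcal O(Ns)$ storage with $\mathcal O(N/s)$ products per system.

Theorem 2 uses all of $A$ to select the recycle space, whereas $\mathcal M$stab uses only the first solve and retains a fraction $1-\mathcal O(1/s)$ of its dimensions. Orthogonal deflation admits a corresponding statement.

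**COROLLARY 1** (recycling a partial solve). *Suppose the field of values of $A$ excludes the origin, $\dim\mathcal K_\nu(A;b^{(1)})=\nu$, and $2\le s<\nu$. Then there is an $s$-dimensional space $\mathcal U\subset\mathcal K_\nu(A;b^{(1)})$, depending only on $b^{(1)}$ and the action of $A$ on this Krylov space, such that $\rho_d(A,\mathcal U)=0$ for*

$$d=N-\nu+\Big\lceil\frac{12(\nu-s)}{s-1}\Big\rceil .$$

*Proof.* Put $\mathcal Y=A\mathcal K_{\nu-1}(A;b^{(1)})$ and $\mathcal Y'=A\mathcal K_\nu(A;b^{(1)})$. Then $\mathcal Y\subset\mathcal K_\nu(A;b^{(1)})$ and $\mathcal Y+A\mathcal Y\subset\mathcal Y'$. Theorem 2(a), applied to $A_{\mathcal Y}$ with $s-1$ in place of $s$, gives a subspace $\mathcal S_0\subset\mathcal Y$ of dimension $\nu-s$ with $\deg A_{\mathcal S_0}\le\lceil12(\nu-s)/(s-1)\rceil$.

Let $\mathcal U=A^{-1}(\mathcal Y'\cap\mathcal S_0^\perp)$. This space has dimension $s$, lies in $\mathcal K_\nu(A;b^{(1)})$, and is determined by the stated data. The associated space is $\mathcal S=\mathcal S_0\oplus\mathcal Y'^\perp$. Since $A\mathcal S_0\subset\mathcal Y'$, the compression $A_{\mathcal S}$ is block triangular. Its diagonal blocks are $A_{\mathcal S_0}$ and a block of order $N-\nu$. It is nonsingular by the assumption on the field of values, and Lemma 1 applies. □

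## 5. Concluding remarks

We have compared the termination count of $\mathcal M$stab with the best that a fixed orthogonal deflation space of the same dimension can achieve. For $1\ll s\ll\sqrt N$, the worst-case count for deflation is asymptotically between 2 and 27 times the count (1.2). It is between 2 and 12 times that count when the field of values excludes the origin. The advantage in termination observed in [12] thus survives an optimal choice of the deflation space, but it cannot be improved to an advantage in order.

The exact constant remains open. The bound of Theorem 1(a) is sharp for $s=1$, and by [9] it gives the exact threshold for compressions of degree one. It is natural to ask whether every matrix has a compression of codimension $s$ and degree at most $\lceil(N-s)/(\lfloor s/2\rfloor+1)\rceil$.

A practical difference also remains. $\mathcal M$stab obtains its recycled data as a by-product of a short recurrence, while our spaces come from a topological argument. We have not bounded the cost of computing them or their sensitivity to rounding errors. An efficient construction, even an approximate one, would offer an alternative to Ritz vectors within the usual deflation framework.

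## REFERENCES

[1] A. A. Agrachev, *Topology of quadratic maps and Hessians of smooth maps*, J. Soviet Math., 49 (1990), pp. 990–1013.

[2] I. Bárány and S. Onn, *Colourful linear programming and its relatives*, Math. Oper. Res., 22 (1997), pp. 550–567.

[3] R. L. Carden and M. Embree, *Ritz value localization for non-Hermitian matrices*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1320–1338.

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, 2026.

[5] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

[6] A. Gaul, M. H. Gutknecht, J. Liesen, and R. Nabben, *A framework for deflated and augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 495–518.

[7] M. H. Gutknecht, *IDR explained*, Electron. Trans. Numer. Anal., 36 (2009/10), pp. 126–148.

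[8] E. Knill, R. Laflamme, and L. Viola, *Theory of quantum error correction for general noise*, Phys. Rev. Lett., 84 (2000), pp. 2525–2528.

[9] C.-K. Li, Y.-T. Poon, and N.-S. Sze, *Condition for the higher rank numerical range to be non-empty*, Linear Multilinear Algebra, 57 (2009), pp. 365–368.

[10] C.-K. Li and N.-S. Sze, *Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations*, Proc. Amer. Math. Soc., 136 (2008), pp. 3013–3023.

[11] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[12] M. P. Neuenhofen and C. Greif, *Mstab: Stabilized induced dimension reduction for Krylov subspace recycling*, SIAM J. Sci. Comput., 40 (2018), doi:10.1137/16M1092465.

[13] M. P. Neuenhofen and S. Groß, *Memory-efficient recycling of large Krylov-subspaces for sequences of Hermitian linear systems*, preprint, arXiv:1604.04052, 2016.

[14] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

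[15] K. S. Sarkaria, *Tverberg's theorem via number fields*, Israel J. Math., 79 (1992), pp. 317–320.

[16] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008/09), pp. 1035–1062.

[17] K. M. Soodhalter, E. de Sturler, and M. E. Kilmer, *A survey of subspace recycling iterative methods*, preprint, arXiv:2001.10347, 2020.

[18] E. de Sturler, *Nested Krylov methods based on GCR*, J. Comput. Appl. Math., 67 (1996), pp. 15–41.

[19] N. Weaver, *The "quantum" Turán problem for operator systems*, preprint, arXiv:1802.07394, 2018.
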